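# The Regret Exponent of a Mechanistic Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

A mechanistic model should make learning cheaper, but existing theory does not say how much regret remains under one particular model. Entropy bounds describe the worst prior of a given entropy and can miss the prior at hand by a power of the horizon. We determine the Bayes-optimal regret, up to logarithmic factors, for every real-analytic model on compact subanalytic parameter and action sets, under any prior whose density is bounded above and below. Actions may be continuous, feedback may be indirect, and the parameter need not be identifiable. Over $N$ rounds the regret grows as $N^\alpha$. The *regret exponent* $\alpha$ is rational and is given by finitely many linear programs, obtained from a resolution of singularities. With a pre-trial measurement of noise level $N^{-\gamma}$, the exponent is a continuous piecewise affine function of $\gamma$. This yields a necessary and sufficient condition for calibration to bring polynomial savings. For models given by rational functions, an algorithm evaluates the condition before any interaction. We also determine the price of guarding against a wrong mechanism, and we compute the exponents of a dosing model and of a two-treatment trial.

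## 1 Introduction

A hybrid mechanistic model combines known equations with a fitted residual. It is adopted in the hope that a learner who knows the equations will waste fewer trials. Shufaro, Benor and Mannor (2026) ask for a criterion, computable before the trial, that says whether a specific model saves samples on a specific task. They give a necessary condition based on the entropy of the optimal arm, and they list continuous actions as an open extension.

The difficulty is that the question concerns one prior. With $K$ arms and optimal-arm entropy $H$, Thompson sampling has Bayesian regret $O(\sqrt{KNH})$ (Russo and Van Roy, 2016). The nearly matching lower bound holds for *some* prior (Shufaro et al., 2025). Section 5 gives two-armed polynomial models, all with $H=\log 2$, whose optimal regrets realize every rational power of $N$ strictly between $0$ and $1/2$. Their minimax regrets are all of order $\sqrt N$. Neither entropy nor worst-case theory can therefore supply the criterion.

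For a fixed prior, sharp answers are known in special families, such as independent arms (Lai, 1987) and linear-Gaussian models (Zhu, Duchi and Van Roy, 2026). Mechanistic models are nonlinear, often non-identifiable, and may reveal nothing at their optimal action. For Bayesian *prediction*, singular learning theory handles all analytic models through one rational invariant (Watanabe, 2009). We know of no counterpart for the Bayes-optimal regret of sequential decisions, nor of a general proof that this regret has a growth exponent at all.

We prove such a result. The optimal policy decides which members of the population bear the cost of exploration. We reduce this decision to a covering problem on the parameter space and solve the covering problem by resolution of singularities.

### 1.1 Contributions

**The regret exponent.** Under every analytic mechanistic prior, the optimal Bayesian regret is a rational power of $N$ up to logarithms (Theorem 1). The bounds have no additive $\sqrt N$ term, so they resolve the fast rates at which a good model operates. The main new tool is a power law for the cheapest cover of a subanalytic hypergraph (Theorem 2).

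**A two-sided certificate.** A calibration measurement brings polynomial savings if and only if its precision exceeds a critical power of the horizon. For rational models, the exponents and this threshold are computable (Theorem 3).

**The price of a wrong prior.** If regret must stay below $N^\zeta$ throughout a larger hybrid model, the best Bayesian exponent is piecewise affine in $\zeta$ (Theorem 4).

**Paper organization.** Section 2 defines the model and the covering problem. Section 3 states the main results, Section 4 treats misspecification, and Section 5 solves a two-treatment trial. Proofs are in the appendices.

## 2 Setting

### 2.1 Analytic mechanistic models

An unknown parameter $\theta\in\Theta\subset\mathbb R^d$ is drawn from a prior $\rho$. Before the trial, the learner sees a measurement
$$Z=h(\theta)+\sigma\nu,\qquad \nu\sim\mathcal N(0,I).$$
In round $t$ it chooses an action $a_t\in\mathcal A$, earns mean reward $J(\theta,a_t)$, and observes $Y_t$. Given $\theta$ and $a_t$, the observation is independent of the past. We allow either of two observation types, described by a map $g:\Theta\times\mathcal A\to\mathbb R^m$.

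- *Gaussian:* $Y_t\sim\mathcal N(g(\theta,a_t),I)$. Put $\psi=g$.
- *Categorical:* $g(\theta,a_t)$ is a probability vector, possibly with zero entries, and $Y_t$ is drawn from it. Put $\psi=\sqrt g$ coordinatewise.

The reward may or may not be part of the observation.

**Assumption 1 (Analytic model).** The sets $\Theta$ and $\mathcal A$ are nonempty, compact and subanalytic. The maps $J$ and $g$ are real analytic near $\Theta\times\mathcal A$, and $h$ is real analytic near $\Theta$.

**Assumption 2 (Prior).** The prior has a Lebesgue density on $\Theta$ that is bounded above and away from zero.

Finite sets, boxes and compact sets defined by polynomial inequalities are subanalytic. Solutions of analytic differential equations depend analytically on their parameters. Assumption 1 thus covers Michaelis–Menten kinetics with a fixed tanh network as residual and a finite-dimensional family of analytic controls. It also covers finite episodic control problems with analytic transition probabilities and rewards, where an action is a policy and an outcome is a trajectory. Since $\theta$ need not be identifiable, analytic images of such priors are covered too.

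Write $\Delta(\theta,a)=\max_{a'}J(\theta,a')-J(\theta,a)$, and scale $J$ so that $\Delta\le1$.

**Definition 1 (Bayesian regret).** For a possibly randomized policy $\pi$, let
$$R_N(\pi,\theta)=\mathbb E_\theta\sum_{t=1}^N\Delta(\theta,a_t),\qquad \mathrm{BR}^*(N,\sigma)=\inf_\pi\int R_N(\pi,\theta)\,d\rho(\theta).$$
We write $\mathrm{BR}^*(N)$ when there is no measurement, that is, when $h=0$.

The symbols $\tilde O$ and $\tilde\Theta$ hide constants and powers of $\log N$.

**Running Example 1 (Adaptive dosing).** Take the linear-clearance version of the 5-fluorouracil model of Shufaro, Benor and Mannor (2026). Let $\theta\in[-1,1]$ be the centered log-clearance, let $a\in[-2,2]$ be the centered log-dose, and let $h(\theta)=\theta$. Exposure falls in the therapeutic window with probability $J(\theta,a)=\varphi(a-\theta)$, where
$$\varphi(x)=\Phi\Big(\frac{c-x}{\varsigma}\Big)-\Phi\Big(\frac{-c-x}{\varsigma}\Big).$$
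Here $\Phi$ is the normal distribution function and $c,\varsigma>0$. The learner observes whether the window was hit. On bounded intervals, $\varphi$ is bounded away from $0$ and $1$, and $|\varphi(x)-\varphi(x')|\asymp|x^2-x'^2|$.

### 2.2 Traps and budgets

The *width* of a set $S\subset\Theta$ at an action $a$ is
$$w_S(a)=\sup_{\theta,\theta'\in S}\|\psi(\theta,a)-\psi(\theta',a)\|.$$

**Definition 2 (Trap).** An $(N,s)$-*trap* of size $k$ is a list $(\theta_i,b_i)_{i\le k}$ in $\Theta\times[1,N]$, with repetitions allowed, such that $\|h(\theta_i)-h(\theta_j)\|\le s$ for all $i,j$ and
$$\max_i\frac{\Delta(\theta_i,a)}{b_i}\ \ge\ \frac1N+w_{\{\theta_1,\dots,\theta_k\}}(a)^2\qquad\text{for all }a\in\mathcal A.\tag{1}$$
A *budget* is a function $B:\Theta\to[1,\infty)$. It *covers* the trap if $B(\theta_i)>b_i$ for some $i$.

In a trap, every action spends some member's allowance $b_i$ at least as fast as it uses up the horizon or separates the members.

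**Proposition 1 (Reduction to covering).** Under Assumption 1, the following hold.

(a) For every policy $\pi$ and every $(N,\sigma/\sqrt{2k})$-trap of size $k$,
$$\max_i R_N(\pi,\theta_i)/b_i\ge 1/(32k^2).$$

(b) There are constants $k$ and $C$, depending only on the model, with the following property for large $N$. Put $L=C\sqrt{\log N}$ and $\Lambda_N=(\log N)^C$. If $B$ covers all $(N,2L\sigma)$-traps of size $k$, then some policy satisfies $R_N(\pi,\theta)\le\Lambda_NB(\theta)$ for all $\theta$.

The proof is in Appendix B. The policy changes its action only polylogarithmically often.

**Running Example 2 (Traps in dosing).** Consider two patients at distance $\delta$ and a dose at distance $x$ from their midpoint. The larger gap is $\gtrsim\delta^2+x^2$, and the width is $\lesssim\delta x$. They form a trap with $b_1=b_2\asymp\min\{N\delta^2,\delta^{-2}\}$, provided this value is at least $1$.

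Conversely, suppose the patients in a trap span an interval of length $\delta$. At an endpoint, all gaps are $\lesssim\delta^2$ and the width is $\gtrsim\delta^2$. So (1) gives
$$\min_i b_i\lesssim\frac{\delta^2}{1/N+\delta^4}\le\min\{N\delta^2,\sqrt N\}.\tag{2}$$

## 3 Asymptotic Regime

### 3.1 Lower and upper bounds

Call a function *rational piecewise affine* if its domain splits into finitely many intervals, with rational or infinite endpoints, on each of which it is affine with rational coefficients. Single points count as intervals.

**Theorem 1 (Regret exponent).** Under Assumptions 1–2 there is a rational number $\alpha_0\in[0,1]$ such that
$$1+\mathrm{BR}^*(N)=\tilde\Theta(N^{\alpha_0}).$$
There is also a continuous, nonincreasing, rational piecewise affine function $\alpha:(0,\infty)\to[0,\alpha_0]$ such that, for every $\gamma>0$ and all large $N$,
$$cN^{\alpha(\gamma)}\ \le\ 1+\mathrm{BR}^*(N,N^{-\gamma})\ \le\ N^{\alpha(\gamma)}(\log N)^C.\tag{3}$$
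The constants $c,C>0$ depend on the model, the prior and $\gamma$.

Both bounds concern the given prior. If $0<\alpha_0<1$, reaching average regret $\varepsilon$ takes $\varepsilon^{-1/(1-\alpha_0)}$ rounds, up to logarithms. Comparing the exponents of two models therefore settles whether one needs polynomially fewer samples than the other.

By Proposition 1, we must minimize $\int B\,d\rho$ over budgets that cover all traps. This is a weighted vertex-cover problem on a continuum. Real geometry gives power laws for quantities defined with finitely many real variables, but here the unknown is a function. The following theorem handles this case. In its application, $\epsilon=1/N$ and $u_i=1/b_i$.

**Theorem 2 (Covering exponent).** Let $\rho$ satisfy Assumption 2. Let $\mathcal T$ be any compact subanalytic set of tuples
$$(\epsilon,s,(\theta_i,u_i)_{i\le k})\in[0,1]^2\times(\Theta\times[0,1])^k$$
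with $u_i\ge\epsilon$ for all $i$. There is a nonincreasing, rational piecewise affine function $\alpha_{\mathcal T}:(0,\infty)\to[0,1]$ such that (a) and (b) hold at each continuity point $\gamma$, for large $N$.

(a) Fix $c_0>0$. Suppose a Borel function $R\ge0$ satisfies $\max_iu_iR(\theta_i)\ge1$ at all points of $\mathcal T$ with $\epsilon\ge1/N$ and $s\le c_0N^{-\gamma}$. Then $1+\int R\,d\rho\ge cN^{\alpha_{\mathcal T}(\gamma)}$, where $c>0$ does not depend on $R$ or $N$.

(b) Let $s_N=\tilde\Theta(N^{-\gamma})$. There is a Borel budget $B$ with $\int B\,d\rho=\tilde O(N^{\alpha_{\mathcal T}(\gamma)})$ such that $\max_iu_iB(\theta_i)>1$ at all points of $\mathcal T$ with $\epsilon=1/N$ and $s=s_N$.

If $\mathcal T$ is semialgebraic over $\mathbb Q$, such a function $\alpha_{\mathcal T}$ can be computed from a formula for $\mathcal T$.

The proof, in Appendix C, covers $\mathcal T$ by finitely many charts. Each chart carries nonnegative integer vectors $\mathbf e,\mathbf f,\mathbf p_i$ and finite sets $E_i$ of such vectors. The exponent is
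$$\alpha_{\mathcal T}(\gamma)=\max\Big\{0,\ \max_{\text{charts}}\ \max_{\beta_1\in E_1,\dots,\beta_k\in E_k}\ \max_{\substack{z\ge0,\ \langle\mathbf e,z\rangle\le1\\ \langle\mathbf f,z\rangle\ge\gamma}}\ \min_i\,\langle\mathbf p_i-\beta_i,z\rangle\Big\},\tag{4}$$
where an empty maximum is $-\infty$.

The vector $z$ selects a family of traps. The $i$th member needs budget $N^{\langle\mathbf p_i,z\rangle}$ and, for the best $\beta_i$, ranges over a set of prior mass $N^{-\langle\beta_i,z\rangle}$. The learner charges the cheapest member, and the most expensive family sets the rate.

### 3.2 Critical precision

We now turn the exponent into a pre-trial certificate.

**Theorem 3 (Two-sided certificate).** Under Assumptions 1–2, let $\gamma^{\rm crit}=\inf\{\gamma>0:\alpha(\gamma)<\alpha_0\}$.

(a) The number $\gamma^{\rm crit}$ is rational or infinite. For $\sigma=N^{-\gamma}$, the gain
$$\frac{1+\mathrm{BR}^*(N)}{1+\mathrm{BR}^*(N,\sigma)}$$
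is at most polylogarithmic if $0<\gamma\le\gamma^{\rm crit}$, and at least a positive power of $N$ if $\gamma>\gamma^{\rm crit}$. For fixed $\sigma>0$ it is bounded.

(b) Suppose $\Theta$ and $\mathcal A$ are semialgebraic over $\mathbb Q$, and $J,g,h$ are rational functions over $\mathbb Q$ whose denominators do not vanish on their domains. One algorithm, given any such model, computes $\alpha_0$, the function $\alpha$ and $\gamma^{\rm crit}$ exactly.

The certificate uses only the equations of the model and the support of the prior. The proof is in Appendix C.

**Running Example 3 (Certificate for dosing).** Apply Proposition 1(a) to pairs at distance $\delta\asymp\min\{\sigma,N^{-1/4}\}$ and integrate over their location. By (2), a constant budget gives the matching upper bound. Hence
$$\alpha_0=\tfrac12,\qquad\alpha(\gamma)=\min\big\{\tfrac12,\max\{0,1-2\gamma\}\big\},\qquad\gamma^{\rm crit}=\tfrac14.$$
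The measurement carries $\gamma\log N+O(1)$ nats about the optimal dose. The first $\frac14\log N$ nats bring no polynomial saving.

Now suppose each cycle instead returns Gaussian readings of the reward and of the log-concentration, so $g=(J,a-\theta)$. A set of diameter $\delta$ then has width at least $\delta$. A bounded budget covers every trap, and $\alpha_0=0$.

## 4 Misspecified priors

The true system may lie outside the support of the prior. Let $\Theta^+$ be a larger parameter set, possibly of higher dimension, on which Assumption 1 holds. It contains $\Theta$ as the models with zero residual. Take $h=0$ and define
$$\mathrm{BR}^{\rm safe}(N,U)=\inf\Big\{\int R_N(\pi,\theta)\,d\rho:\ \sup_{\theta\in\Theta^+}R_N(\pi,\theta)\le U\Big\}.$$
For large $N$, the constraint with $U=N^\zeta$ is feasible whenever $\zeta$ exceeds
$$\zeta_0=\limsup_{N\to\infty}\frac{\log\big(1+\inf_\pi\sup_{\Theta^+}R_N(\pi,\theta)\big)}{\log N}.$$

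**Theorem 4 (Price of safety).** There is a nonincreasing, rational piecewise affine function $\alpha^{\rm safe}$ such that, for all but finitely many $\zeta\in(\zeta_0,1)$,
$$1+\mathrm{BR}^{\rm safe}(N,N^\zeta)=\tilde\Theta\big(N^{\alpha^{\rm safe}(\zeta)}\big).$$
The function is computable when both models are as in Theorem 3(b).

The difference $\alpha^{\rm safe}(\zeta)-\alpha_0$ is what the modeled population pays to protect everyone in $\Theta^+$. The proof is in Appendix D.

**Running Example 4 (Two residuals).** Keep the readings $g=(J,a-\theta)$, and let $J=\varphi(a-\theta-\eta_1)+\eta_2$ with residuals $\eta_1,\eta_2\in[-1,1]$. Fix $\frac12<\zeta<1$.

First allow only the shift $\eta_1$. A trap with no member in $\Theta$ has $\min_i b_i\lesssim\sqrt N$, as in (2). If a trap contains $\theta_0\in\Theta$, test (1) at $a=\theta_0$. Members in $\Theta$ have gap $\lesssim w^2$, and all members have gap at most $w$. So a budget equal to $C$ on $\Theta$ and $C\sqrt N$ elsewhere covers all traps. The safe regret is polylogarithmic.

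Now allow the offset $\eta_2$ too. Pair $\theta\in\Theta$ with the same clearance and residuals $\eta_1=\delta$, $\eta_2=\varphi(0)-\varphi(\delta)$. The width is $O(\delta|a-\theta|)$. For small $\delta\ge N^{-1/4}$, this pair is a trap with $b_1\asymp\delta^{-2}$ and $b_2\asymp N\delta^2$. Take $N\delta^2$ to be a large multiple of $N^\zeta$. Proposition 1(a) then forces regret $\gtrsim N^{1-\zeta}$ at every $\theta\in\Theta$. An offset shared by all doses changes no recommendation, yet it makes safety polynomially expensive.

## 5 Application: a two-treatment trial

Let $\mathcal A=\{0,1\}$ and $J=g=aF(\theta)$, with Gaussian noise and $|F|\le1$. Action $0$ is standard care, and $F(\theta)$ is the effect of a new treatment. Suppose that
$$\rho(0<F\le\delta)\approx\delta^{\lambda_+},\qquad\rho(-\delta\le F<0)\approx\delta^{\lambda_-}$$
as $\delta\to0$, up to constants and powers of $\log(1/\delta)$. The numbers $\lambda_\pm\in(0,\infty)$ are one-sided versions of the real log canonical threshold used in singular learning theory.

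**Proposition 2.** Write $[x]^+=\max\{x,0\}$. Then
$$\alpha_0=\frac{[1-\lambda_-]^+}{2+[\lambda_+-\lambda_-]^+}.$$
For $\Theta^+=\Theta$ and $\frac12<\zeta<1$, the safe regret has exponent $\max\{\alpha_0,\,(1-\zeta)[1-\lambda_-]^+\}$.

The proof is in Appendix D. Suppose $\lambda_-<\min\{1,\lambda_+\}$, so that small benefits are rarer than small harms. It is then optimal to give up on patients with a small benefit. No policy attains both the Bayesian exponent and worst-case regret $\tilde O(\sqrt N)$.

For a concrete family, take integers $0<p<q$ and $F(x,y)=y\|x\|^{2q}$. Let $x$ be uniform on the unit ball of $\mathbb R^{2p}$, and let $y$ be independently uniform on $[-1,1]$. Then $\lambda_\pm=p/q$ and $\alpha_0=(1-p/q)/2$. The optimal arm has entropy $\log2$ in every one of these models.

## 6 Related Work

**Prior-dependent regret.** The question and the measurement $Z$ come from Shufaro, Benor and Mannor (2026), who build on Russo and Van Roy (2016) and Shufaro et al. (2025). Lai (1987) obtains the sharp $\log^2N$ law for regular priors on independent arms. Gaussian linear models are treated by Zhu, Duchi and Van Roy (2026) and, in high dimension, by Singhvi, Zou and Bhattacharjee (2026). These results are more precise than ours within their families. Sellke and Valiant (2026) compare Thompson sampling with the Bayes-optimal policy for the number of mistakes.

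**Worst-case and instance-wise theory.** Minimax rates are classified for finite partial monitoring (Bartók et al., 2014) and finite linear games (Kirschner, Lattimore and Krause, 2020). Lattimore (2022) shows that infinite games admit a continuum of rates. Graves and Lai (1997) fix the instance and let $N$ grow. A Bayesian exponent differs from both notions, because it depends on the volume of hard instances that vary with $N$. Instance-dependent budgets appear in Lattimore (2015), and the criterion of Section 4 is the restricted Bayes risk of Hodges and Lehmann (1952).

**Techniques.** Proposition 1 adapts familiar ideas. Condition (1) compares regret with information, as do information-directed sampling and the decision-estimation coefficient (Kirschner, Lattimore and Krause, 2020; Foster, Golowich and Han, 2023). Its proof uses Le Cam's method, barycentric spanners (Awerbuch and Kleinberg, 2008), a width-counting argument in the spirit of Russo and Van Roy (2013), and a preparation device of Denef and van den Dries (1988).

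Watanabe (2009) developed the use of resolution of singularities for Bayesian asymptotics. Elliott et al. (2026) apply his theory to the regret landscape over policy parameters, which is a different object from the cost of exploration. Theorem 2 is a quantitative relative of marginal duality (Kellerer, 1984). Covering tame sets by polylogarithmically many regular pieces is a theme of Binyamini and Novikov (2019).

## 7 Discussion

At the scale of powers of the horizon, one rational number describes the value of an analytic mechanistic prior. The same construction prices a calibration measurement and a safety guarantee. In each case it gives a lower bound for all policies and a policy that meets the bound.

**Limitations.** The exponent does not distinguish $\log N$ from $\log^2N$, and it says nothing about constant-factor gains over a dozen treatment cycles. Constants and logarithmic powers may grow quickly with the dimension. The algorithm of Theorem 3 terminates, but we give no bound on its running time. For transcendental models, formula (4) holds, but we do not claim that its integer data are computable. The parameter is fixed across rounds, and the dosing example is only an illustration.

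## A Notation and conventions

Constants $c,C>0$ may change from line to line and never depend on $N$. We write $x^\beta=\prod_jx_j^{\beta_j}$, and $r\circ y$ for the coordinatewise product. A *unit* is a nonvanishing analytic function. *Definable* means definable in the real field with restricted analytic functions. We use four standard facts.

**(F1) Tameness** (van den Dries and Miller, 1996). Definable sets are closed under Boolean operations and real quantifiers. The bounded definable sets are the bounded subanalytic sets. In a definable family of sets, the number of isolated points is uniformly bounded. A definable family of surjections has a definable family of right inverses. A definable map on a subset of $\mathbb R^d$ is $C^1$ on an open set whose complement in the domain is null.

**(F2) Resolution** (Hironaka; see Bierstone and Milman, 1988, Theorem 0.1 and Section 4). A compact subanalytic set is the image of a compact real analytic manifold under an analytic map. Suppose an analytic function on such a manifold vanishes identically on no component. After composition with a surjective analytic map from another compact manifold, the function is locally a monomial times a unit.

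**(F3) Tarski's theorem.** The theory of the real ordered field has effective quantifier elimination and is decidable.

**(F4) Area formula.** For a $C^1$ map $\Psi$ from an open subset of $\mathbb R^d$ to $\mathbb R^d$ and a Borel function $R\ge0$,
$$\int(R\circ\Psi)\,|\det D\Psi|=\int R(v)\,n(v)\,dv.$$
Here $n(v)$ counts the preimages of $v$ with nonzero Jacobian. These are isolated points of the fiber.

## B Proofs for Section 2

### B.1 Proof of Proposition 1(a)

Let $w$ be the width of the trap and put $\eta=1/(8k)$. Let $\tau\le N$ be the first round in which
$$\sum_{t\le\tau}\big(1/N+w(a_t)^2\big)\ge\eta.$$
Let $P_i$ be the law under $\theta_i$ of the policy's random seed, $Z$, and $Y_1,\dots,Y_{\tau-1}$. These data determine $a_1,\dots,a_\tau$.

Consider the affinity $\int\sqrt{dP_1\,dP_i}$. The two laws of $Z$ have affinity at least $\exp(-1/(16k))\ge1-\eta/2$. For either observation type, the two laws of $Y_t$ have affinity at least $1-w(a_t)^2/2$.

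Normalize the geometric mean of the two densities at each step to obtain a probability kernel. The total affinity is then the expectation, under these kernels, of the product of the one-step affinities. On every path $\sum_{t<\tau}w(a_t)^2<\eta$, so this product is at least $1-\eta$. Therefore
$$\int\big(\sqrt{dP_1}-\sqrt{dP_i}\big)^2\le2\eta=\frac1{4k}.$$

Set $X_i=\min\{1,\ (\eta b_i)^{-1}\sum_{t\le\tau}\Delta(\theta_i,a_t)\}$. By (1), $\sum_iX_i\ge1$ on every path, so $\mathbb E_1X_i\ge1/k$ for some $i$. Since $0\le X_i\le1$, the triangle inequality in $L^2$ gives
$$\sqrt{\mathbb E_iX_i}\ge\sqrt{\mathbb E_1X_i}-\frac1{2\sqrt k}\ge\frac1{2\sqrt k}.$$
Thus $R_N(\pi,\theta_i)/b_i\ge\eta/(4k)=1/(32k^2)$. ∎

### B.2 Bounded spanning subfamilies

The following lemma makes the trap size independent of $N$.

**Lemma 1.** Let $F(x,a)$ be real analytic near a product of compact sets $X\times A$, with $A\subset\mathbb R^n$. There are constants $k,\kappa$ with the following property. For every nonempty family $(x_\iota)_{\iota\in S}$ in $X$ and all bounded weights $\lambda_\iota\ge0$, some nonempty $S_0\subset S$ with $|S_0|\le k$ satisfies
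$$\sup_{\iota\in S}\lambda_\iota|F(x_\iota,a)|\le\kappa\max_{\iota\in S_0}\lambda_\iota|F(x_\iota,a)|\qquad\text{for all }a\in A.$$

*Proof.* We induct on $n$, for all dimensions of $x$ at once. For $n=0$, take one index that attains at least half the supremum.

It suffices to prove the claim on a product neighborhood of each point. Indeed, finitely many such neighborhoods cover $X\times A$. On each, apply the local claim to the indices whose $x_\iota$ lies in its first factor, and take the union of the chosen subsets. We move the point in question to the origin.

*Case 1: the germ of $F(0,\cdot)$ is nonzero.* After a linear change of $a=(a',a_n)$, Weierstrass preparation gives
$$F=\text{unit}\cdot\sum_{j=0}^qc_j(x,a')\,a_n^j.$$
On a small neighborhood the unit affects only $\kappa$, so we drop it. Write $c=(c_0,\dots,c_q)$.

For $1\le l\le q+1$, each $l\times l$ minor of the matrix with columns $c(x^1,a'),\dots,c(x^l,a')$ is analytic in $((x^1,\dots,x^l),a')$. Apply the induction hypothesis to each minor, with index set $S^l$ and product weights. Let $\kappa'$ be the largest resulting constant. Let $S_0$ consist of all indices that occur in the chosen tuples. Its size is bounded.

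Fix $a'$, put $v_\iota=\lambda_\iota c(x_\iota,a')$, and let $l$ be the rank of these vectors. If $l=0$ there is nothing to prove. Otherwise choose $l$ coordinates that are injective on their span. For this minor, some chosen tuple $\iota_1,\dots,\iota_l$ has absolute determinant at least $1/\kappa'$ times the supremum over $S^l$, which is positive.

By Cramer's rule, every $v_\iota$ is a linear combination of $v_{\iota_1},\dots,v_{\iota_l}$ with coefficients of modulus at most $\kappa'$. Pairing with $(1,a_n,\dots,a_n^q)$ proves the claim.

*Case 2: the general case.* Write $F=\sum_\beta c_\beta(x)a^\beta$. The ring of convergent series in $x$ is Noetherian. So for some $q\ge1$, the $c_\beta$ with $|\beta|<q$ generate the ideal of all the coefficients.

The part of $F$ of degree at least $q$ in $a$ then lies in the formal ideal generated by the products $c_\beta a^{\beta'}$ with $|\beta|<q$ and $|\beta'|=q$. By Krull's intersection theorem it lies in the corresponding ideal of convergent series. Hence
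$$F=\sum_{|\beta|<q}c_\beta(x)\big(a^\beta+r_\beta(x,a)\big),$$
where each $r_\beta$ is analytic and vanishes to order at least $q$ in $a$.

For a unit vector $v$, put $G((x,v),a)=\sum_{|\beta|<q}v_\beta(a^\beta+r_\beta(x,a))$. The germ of $G((0,v),\cdot)$ is nonzero, because it has a nonzero term of degree below $q$. By Case 1 and compactness of the sphere, the claim holds for $G$ when $x$ and $a$ are near $0$ and $v$ is any unit vector.

Finally, let $c(x)=(c_\beta(x))_{|\beta|<q}$. Then $F=\|c(x)\|\,G((x,v),a)$ with $v=c(x)/\|c(x)\|$, or with any unit $v$ if $c(x)=0$. Absorb $\|c(x_\iota)\|$ into the weights. ∎

### B.3 Proof of Proposition 1(b)

**A good action for each confidence set.** Apply Lemma 1 to $F((\theta,v),a)=v-J(\theta,a)$, at the points $v=\max_aJ(\theta,a)$ and with weights $1/B(\theta)$. This fixes $k$ and $\kappa$. We claim that every nonempty $S\subset\Theta$ with $\operatorname{diam}h(S)\le2L\sigma$ has an action $a$ with
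$$\Delta(\theta,a)\le\kappa B(\theta)\big(1/N+w_S(a)^2\big)\qquad\text{for all }\theta\in S.\tag{5}$$

Let $S_0$ be the subset given by the lemma. Since $w_{S_0}\le w_S$, any action that violates (1) for the list $(\theta,B(\theta))_{\theta\in S_0}$ satisfies (5). Suppose no action violates (1). Members with $B(\theta)>N$ never attain the maximum in (1), because $\Delta\le1$. Delete them, and repeat a remaining member to reach size $k$. The result is a trap that $B$ does not cover, a contradiction.

**Estimation.** From $n\le N$ plays of an action $a$, we can form an estimate $\hat\psi$ that takes countably many values and satisfies
$$\mathbb P_\theta\big(\|\hat\psi-\psi(\theta,a)\|>L/\sqrt n\big)\le N^{-2}.$$
In the Gaussian case, round the sample mean to a fine grid. In the categorical case, take the square root of the empirical distribution $\hat g$. Here we use $\|\sqrt{\hat g}-\sqrt g\|^2\le\mathrm{KL}(\hat g\|g)$ and the method-of-types bound $\mathbb P(\mathrm{KL}(\hat g\|g)>x)\le(n+1)^m\exp(-nx)$.

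Similarly, round $Z$ to a grid point $\hat Z$ that lies within $L\sigma$ of $h(\theta)$ except with probability $N^{-2}$. Only countably many confidence sets will arise, so the policy below is measurable.

**Approximation.** The map $g$ extends to a bounded holomorphic map near $\Theta\times\mathcal A$. Cover $\Theta$ by finitely many small cubes, and truncate the Taylor series in $\theta$ at degree $O(\log N)$ on each. The Taylor coefficients span a space $V$ of bounded maps $\mathcal A\to\mathbb R^m$, of dimension $D=O(\log^dN)$. By Cauchy's estimates, each $g(\theta,\cdot)$ is uniformly within $N^{-2}$ of some $\tilde g_\theta\in V$. We may assume $D\ge1$. Put $M=16D\sqrt m$.

**The policy.** Start with $S_1=\{\theta\in\Theta:\|h(\theta)-\hat Z\|\le L\sigma\}$. In phase $l$, choose an action $a^l$ satisfying (5) for $S_l$, and let $w_l=w_{S_l}(a^l)$.

- If $w_l^2\le1/N$, play $a^l$ until the end.
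- Otherwise play it $\lceil(2ML/w_l)^2\rceil$ times and set $S_{l+1}=\{\theta\in S_l:\|\psi(\theta,a^l)-\hat\psi\|\le w_l/(2M)\}$.

Stop after round $N$. If a set becomes empty, play a fixed action from then on.

At most $N+1$ estimates are formed, so their failures contribute at most $2$ to the expected regret. If none fails, the true $\theta$ belongs to every $S_l$. By (5), a phase of the first kind then costs at most $2\kappa B(\theta)$, and a phase of the second kind costs at most $1+8\kappa M^2L^2B(\theta)$. It remains to count phases.

**The number of phases.** Let $O$ be the unit ball of $V$ in the uniform norm. Define nested symmetric convex bodies
$$W_l=\overline{\operatorname{conv}}\{\tilde g_\theta-\tilde g_{\theta'}:\theta,\theta'\in S_l\}+N^{-2}O.$$
They satisfy $N^{-2}O\subset W_l\subset CO$.

Consider a completed phase with $S_{l+1}\neq\emptyset$. Some coordinate $\psi_j(\cdot,a^l)$ has oscillation at least $w_l/\sqrt m$ on $S_l$. On $S_{l+1}$ this oscillation is smaller by a factor of at least $16D$.

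It follows that the oscillation of $g_j(\cdot,a^l)$ on $S_l$ is at least $1/(mN)$ and falls by a factor of at least $8D$. This is immediate for Gaussian observations. For categorical ones, squaring maps $[x,y]\subset[0,1]$ to an interval of length at least $y(y-x)\ge(y-x)^2$, and it stretches subintervals by at most $2y$.

Let $\mu$ be the maximum of the linear functional $v\mapsto v_j(a^l)$ on $W_l$. Approximation errors are $O(N^{-2})$, so for large $N$ the body $W_{l+1}$ lies in the slab $|v_j(a^l)|\le\mu/(2D)$.

By Brunn's theorem, the central section of $W_l$ parallel to this slab has the largest area, say $\omega$. The slab meets $W_l$ in volume at most $\mu\omega/D$, while $W_l$ contains a double cone of volume $2\mu\omega/D$. Hence $\operatorname{vol}W_{l+1}\le\frac12\operatorname{vol}W_l$. There are therefore $O(D\log N)$ phases, and the regret is at most $\Lambda_NB(\theta)$. ∎

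## C Proofs for Section 3

The idea is to split $\mathcal T$ into polylogarithmically many pieces with one property. On each piece, a single distribution over tuples spreads all $k$ members at once over a constant fraction of the volume they can occupy. Charging the cheapest member is then optimal on that piece, up to a constant.

### C.1 Monomial atlases

A *chart* consists of a definable $C^1$ map
$$\chi=(\epsilon,s,(\theta_i,u_i)_{i\le k}):[-1,1]^n\to\mathcal T,$$
vectors $\mathbf e,\mathbf f,\mathbf p_1,\dots,\mathbf p_k\in\mathbb Z_{\ge0}^n$, and finite sets $E_1,\dots,E_k\subset\mathbb Z_{\ge0}^n$. For $r\in(0,1]^n$, put
$$\theta_{i,r}(y)=\theta_i(r\circ y),\qquad v_i(r)=\max_{\beta\in E_i}r^\beta,$$
with $v_i=0$ if $E_i$ is empty.

A *monomial atlas* is a finite list of charts whose images cover $\mathcal T\cap\{\epsilon s>0\}$, together with an integer $\Gamma\ge2$, such that every chart satisfies three conditions.

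- **(A1)** The functions $\epsilon(x)$, $s(x)$ and $u_i(x)$ are within a factor $\Gamma$ of $|x^{\mathbf e}|$, $|x^{\mathbf f}|$ and $|x^{\mathbf p_i}|$, respectively.
- **(A2)** For all $r$ and $i$, every $d\times d$ Jacobian minor of $\theta_{i,r}$ has modulus at most $\Gamma v_i(r)$ on $[-1,1]^n$.
- **(A3)** For every $r$ there is a cube $Q_r\subset[\frac12,1]^n$ of side $1/\Gamma$ with this property. For each $i$ with $E_i\ne\emptyset$, some $d\times d$ Jacobian minor of $\theta_{i,r}$ has modulus at least $v_i(r)/\Gamma$ throughout $Q_r$.

The cube in (A3) is the same for all $i$. Since $u_i\ge\epsilon$, (A1) implies that $\mathbf p_i\le\mathbf e$ coordinatewise.

**Lemma 2.** The set $\mathcal T$ has a monomial atlas. If $\mathcal T$ is semialgebraic, the charts can be chosen semialgebraic.

*Proof.* By (F2), $\mathcal T$ is the analytic image of a compact manifold. Discard the components on which $\epsilon s$ vanishes identically. Apply the second part of (F2) to $\epsilon s\prod_iu_i$. A factor of a monomial times a unit has the same form. So near every point, in suitable coordinates $x$, each of $\epsilon,s,u_i$ is a monomial times a unit. This gives (A1) on a small cube $[-r_0,r_0]^n$.

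For a set $I$ of $d$ coordinates, expand the minor $H^{i,I}=\det(\partial\theta_i/\partial x_I)$ as a power series at $0$. Let $E_{i,I}$ be the set of coordinatewise minimal exponents with nonzero coefficient. It is finite by Dickson's lemma. Grouping each other term with a minimal one that divides it gives
$$H^{i,I}(x)=\sum_{\beta\in E_{i,I}}x^\beta\big(H^{i,I}_\beta+O(\|x\|)\big),\qquad H^{i,I}_\beta\ne0.\tag{6}$$
The corresponding minor of $\theta_{i,r}$ is $r^{\mathbf 1_I}H^{i,I}(r\circ y)$, where $\mathbf 1_I$ is the indicator vector of $I$. Set $E_i=\bigcup_I(\mathbf 1_I+E_{i,I})$. Then (6) gives (A2) for $r\in(0,r_0]^n$.

For (A3), fix such an $r$. For each $i$ with $E_i\neq\emptyset$, choose a set $I$ that contributes an exponent attaining $v_i(r)$. By (6), this minor divided by $v_i(r)$ equals $P_i(y)+O(r_0)$ on $[-1,1]^n$, where
$$P_i(y)=\sum_{\beta\in E_{i,I}}t_\beta H_\beta^{i,I}y^\beta,\qquad 0\le t_\beta\le1,\quad\max_\beta t_\beta=1.$$

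Polynomials of this form make up a compact set that does not contain $0$ and does not depend on $r_0$. Finitely many nonzero polynomials are simultaneously nonzero somewhere in $[\frac12,1]^n$. By compactness,
$$\max_{y\in[1/2,1]^n}\min_i|P_i(y)|\ge c>0$$
uniformly over the tuples $(P_i)$. The polynomials are also uniformly Lipschitz. So $\min_i|P_i|\ge c/2$ on a subcube of fixed side. Choose $r_0$ so that the $O(r_0)$ errors are at most $c/4$. This proves (A3).

Finitely many of these neighborhoods cover the compact manifold. Rescaling each to $[-1,1]^n$ changes the finitely many monomials by constant factors, which we absorb into $\Gamma$.

Now let $\mathcal T$ be semialgebraic. It is a finite union of sets $\{q_1\ge0,\dots,q_l\ge0\}$ (Bochnak, Coste and Roy, 1998, Theorem 2.7.2). Each is the projection of the compact algebraic set $\{q_j=y_j^2\text{ for all }j\}$.

Take an irreducible component on which $\epsilon s$ is not identically zero. Hironaka's (1964) algebraic resolution gives a compact nonsingular real variety that maps into the component and covers all but a proper algebraic subset. On it, $\epsilon s\prod_i u_i$ is locally a monomial times a unit in regular local coordinates. Treat the omitted subset by induction on dimension. Inverses of regular local coordinates are analytic and semialgebraic, so the construction above yields semialgebraic charts. ∎

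**Lemma 3.** Fix a monomial atlas, and let $\Theta_{i,r}=\theta_{i,r}([-1,1]^n)$. Uniformly in $r$,
$$\rho(\Theta_{i,r})\le Cv_i(r).\tag{7}$$
If $E_i\ne\emptyset$, then for every Borel function $R\ge0$,
$$\int_{Q_r}R(\theta_{i,r}(y))\,dy\le\frac C{v_i(r)}\int R\,d\rho.\tag{8}$$

*Proof.* By Assumption 2 we may replace $\rho$ by Lebesgue measure on $\Theta$.

By (F1), choose right inverses $\xi_r:\Theta_{i,r}\to[-1,1]^n$ of $\theta_{i,r}$, definably in $r$. Each is $C^1$ off a null set. Differentiating $\theta_{i,r}(\xi_r(\theta))=\theta$ and applying the Cauchy–Binet formula gives
$$1=\sum_I\det\frac{\partial\theta_{i,r}}{\partial y_I}(\xi_r)\cdot\det D(\xi_r)_I\ \le\ \Gamma v_i(r)\sum_I|\det D(\xi_r)_I|.$$
Each $(\xi_r)_I$ takes values in $[-1,1]^d$. By (F1), its fibers have a bounded number of isolated points, uniformly in $r$. So (F4) gives $\int|\det D(\xi_r)_I|\le C$. Integrating the display over $\Theta_{i,r}$ proves (7).

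For (8), take the set $I$ from (A3) and freeze the other coordinates. On the resulting $d$-dimensional slice of $Q_r$, the Jacobian has modulus at least $v_i(r)/\Gamma$. The number of preimages of a point is uniformly bounded by (F1). Apply (F4) on the slice and integrate over the frozen coordinates. ∎

### C.2 Proof of Theorem 2

Fix a monomial atlas and define $\alpha=\alpha_{\mathcal T}$ by (4). For a fixed chart and fixed $\beta_i$, the inner problem is a linear program with integer data and with $\gamma$ on the right-hand side. Its value is at most $1$, since $\mathbf p_i\le\mathbf e$. On the interval of $\gamma$ where it is feasible, its value is attained and is rational piecewise affine. Hence $\alpha$ is rational piecewise affine, nonincreasing and $[0,1]$-valued. Near a continuity point $\gamma$,
$$|\alpha(\gamma')-\alpha(\gamma)|\le C|\gamma'-\gamma|.\tag{9}$$

**Part (a).** We may assume $\alpha(\gamma)>0$. For a large constant $C_1$, put
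$$t=\log N-C_1,\qquad\gamma'=(\gamma\log N+C_1)/t.$$
By (9), $\alpha(\gamma')>0$ for large $N$. Choose a chart, vectors $\beta_i$ and a point $z$ that attain (4) at $\gamma'$. Set $r_j=\exp(-tz_j)$. Then
$$r^{\mathbf e}\ge\exp(-t),\qquad r^{\mathbf f}\le\exp(-t\gamma'),\qquad v_i(r)/r^{\mathbf p_i}\ge\exp(t\alpha(\gamma'))\quad\text{for all }i.$$

If $C_1$ is large enough, (A1) shows that each point $\chi(r\circ y)$ with $y\in Q_r$ has $\epsilon\ge1/N$ and $s\le c_0N^{-\gamma}$. It also has $u_i\le\Gamma r^{\mathbf p_i}$. The hypothesis on $R$ gives
$$1\le\Gamma\sum_ir^{\mathbf p_i}R(\theta_{i,r}(y))\qquad\text{for all }y\in Q_r.$$
Integrating over $Q_r$ and using (8),
$$\Gamma^{-n}\le C\sum_i\frac{r^{\mathbf p_i}}{v_i(r)}\int R\,d\rho\le Ck\exp(-t\alpha(\gamma'))\int R\,d\rho.$$
By (9), $t\alpha(\gamma')\ge\alpha(\gamma)\log N-C$. This proves (a).

**Part (b).** Consider any point $\chi(x)$ with $\epsilon=1/N$ and $s=s_N$. Associate a vector $r$ with it as follows. If $\mathbf e_j+\mathbf f_j>0$, round $|x_j|$ up to a power of $2$. Otherwise set $r_j=1$.

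In the first case, (A1) gives $|x_j|\ge\min\{1/N,s_N\}/\Gamma$. So only polylogarithmically many pairs $(\chi,r)$ arise. Since $\mathbf p_i\le\mathbf e$, we also have
$$\theta_i(x)\in\Theta_{i,r},\qquad u_i(x)\ge c_1r^{\mathbf p_i},\qquad r^{\mathbf e}\ge\frac1{\Gamma N},\qquad r^{\mathbf f}\le C_2s_N,$$
for constants $c_1,C_2>0$.

Put $t=\log(\Gamma N)$ and $\gamma'=t^{-1}\log(1/(C_2s_N))$. The vector with entries $z_j=t^{-1}\log(1/r_j)$ is feasible in (4) at $\gamma'$, and $\gamma'=\gamma+O(\log\log N/\log N)$. Choose each $\beta_i$ to attain $v_i(r)$. By (4) and (9),
$$\min_i\ v_i(r)/r^{\mathbf p_i}\le\exp(t\alpha(\gamma'))=\tilde O(N^{\alpha(\gamma)}).\tag{10}$$
If some $E_i$ is empty, the left side is zero and (10) still holds.

For each pair $(\chi,r)$ that arises, let $i=i(\chi,r)$ attain the minimum in (10). Define
$$B=1+\sum_{(\chi,r)}\frac{2}{c_1r^{\mathbf p_i}}\,\mathbf 1_{\Theta_{i,r}}.$$
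The sets $\Theta_{i,r}$ are compact, so $B$ is Borel. At the point $\chi(x)$, the chosen index satisfies $u_iB(\theta_i)\ge2$. By (7) and (10), each summand has integral $\tilde O(N^{\alpha(\gamma)})$. This proves (b).

**Computability.** A *format* specifies the number and dimensions of the charts, the integer $\Gamma$, all exponent data, and a quantifier-free formula for the graph of each chart. The real coefficients of these formulas are left undetermined. There are countably many formats.

For a given format, the statement that some choice of coefficients defines a monomial atlas of $\mathcal T$ is a first-order sentence over the real field. It is decidable by (F3). Enumerate formats until the sentence is true, which must happen by Lemma 2. Parts (a) and (b) hold for any atlas, and (4) depends only on its format. Solve these parametric linear programs. ∎

### C.3 Proof of Theorem 1

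Take $k$ from Proposition 1(b). Let $\mathcal T$ consist of the tuples in $[0,1]^2\times(\Theta\times[0,1])^k$ with $u_i\ge\epsilon$, with $\|h(\theta_i)-h(\theta_j)\|\le s$, and with
$$\max_iu_i\Delta(\theta_i,a)\ge\epsilon+w_{\{\theta_1,\dots,\theta_k\}}(a)^2\qquad\text{for all }a\in\mathcal A.\tag{11}$$
This set is closed by continuity and subanalytic by (F1). Put $\alpha=\alpha_{\mathcal T}$. Let $\gamma$ be a continuity point, and let $\sigma=N^{-\gamma}$.

A point of $\mathcal T$ with $\epsilon\ge1/N$ and $s\le\sigma/\sqrt{2k}$ gives an $(N,\sigma/\sqrt{2k})$-trap with $b_i=1/u_i$. For any policy, Proposition 1(a) shows that $R=32k^2R_N(\pi,\cdot)$ satisfies the hypothesis of Theorem 2(a). This proves the lower bound in (3).

Theorem 2(b) with $s_N=2L\sigma$ gives a budget that covers all $(N,2L\sigma)$-traps of size $k$. Proposition 1(b) then proves the upper bound.

It remains to exclude jumps. Restarting a policy every $N$ rounds, with the same $Z$, shows that
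$$\mathrm{BR}^*(N',\sigma)\le\lceil N'/N\rceil\,\mathrm{BR}^*(N,\sigma).$$
Also, $\mathrm{BR}^*$ is nondecreasing in $\sigma$, because the learner can add noise. Take continuity points $\gamma'<\gamma$ and put $N'=\lceil N^{\gamma/\gamma'}\rceil$, so that $(N')^{-\gamma'}\le N^{-\gamma}$. Applying (3) at both points gives
$$\frac\gamma{\gamma'}\,\alpha(\gamma')\le\alpha(\gamma)+\frac\gamma{\gamma'}-1.$$

Let $\gamma'$ and $\gamma$ approach any positive number from opposite sides. The left limit of $\alpha$ there is at most its right limit. Since $\alpha$ is nonincreasing, it is continuous, and (3) holds for every $\gamma>0$.

When $h=0$, the regret does not depend on $\sigma$, so the function obtained is a rational constant $\alpha_0$. A learner may ignore $Z$, so $\alpha\le\alpha_0$ in general. ∎

### C.4 Proof of Theorem 3

**(a)** By Theorem 1, the gain is $\tilde\Theta(N^{\alpha_0-\alpha(\gamma)})$. The claims about $\gamma^{\rm crit}$ follow because $\alpha$ is continuous, nonincreasing and rational piecewise affine.

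For fixed $\sigma$, the density of $Z$ on the unit ball is bounded below uniformly in $\theta$. Fixing the value of $Z$ turns any policy into one that uses no measurement. Integrating over the unit ball gives $\mathrm{BR}^*(N,\sigma)\ge c\,\mathrm{BR}^*(N)$.

**(b)** We first need an explicit trap size. Write $J=P/Q$ and $J^*(\theta)=\max_aJ(\theta,a)$. Since $|Q|$ is bounded above and below, $\Delta\asymp|J^*Q-P|$. For each $\theta$, the function $J^*Q-P$ is a polynomial in $a$, supported on a known set of $k$ monomials.

Given a weighted family of these coefficient vectors, choose from it a basis of its span whose absolute determinant is at least half the supremum. Cramer's rule gives the conclusion of Lemma 1 with this $k$. So Proposition 1(b) holds with this $k$.

The set $\mathcal T$ of Appendix C.3 now has an explicit first-order description over $\mathbb Q$. Theorem 2 computes $\alpha$, and the same computation with $h=0$ gives $\alpha_0$. These determine $\gamma^{\rm crit}$. ∎

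## D Proofs for Sections 4 and 5

### D.1 Proof of Theorem 4

Take $k$ and $\Lambda_N$ from Proposition 1(b) for the model on $\Theta^+$. Let $\mathcal T'$ consist of the tuples with $\theta_i\in\Theta$, $\epsilon\in[0,1]$ and $s,u_i\in[\epsilon,1]$ for which there exist $\theta'_1,\dots,\theta'_k\in\Theta^+$ with
$$\max\Big\{\max_iu_i\Delta(\theta_i,a),\ s\max_j\Delta(\theta'_j,a)\Big\}\ge\epsilon+w_S(a)^2\qquad\text{for all }a.$$
Here $S$ is the set of all $2k$ parameters. The set $\mathcal T'$ is compact and subanalytic. Put $\alpha^{\rm safe}=\alpha_{\mathcal T'}$, and let $\zeta\in(\zeta_0,1)$ be a continuity point.

**Lower bound.** Let $\pi$ have regret at most $N^\zeta$ on $\Theta^+$. A point of $\mathcal T'$ with $\epsilon\ge1/N$ gives a trap of size $2k$. By Proposition 1(a), some member has regret at least $1/(128k^2)$ times its allowance. If $s\le N^{-\zeta}/(256k^2)$, this member cannot be one of the $\theta'_j$. So Theorem 2(a) applies to $128k^2R_N(\pi,\cdot)$.

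**Upper bound.** Put $U=N^\zeta/\Lambda_N$, which lies in $[1,N]$ for large $N$. Take $B_0$ from Theorem 2(b) with $s_N=1/U$. Define $B=\min\{B_0,U\}$ on $\Theta$ and $B=U$ elsewhere.

Suppose $B$ fails to cover a trap of size $k$. Lowering its allowances to $b_i=B(\theta_i)$ leaves it a trap. These allowances cannot all equal $U$. Otherwise Proposition 1(a) would force minimax regret at least $U/(32k^2)$, contrary to $\zeta>\zeta_0$.

The members with $b_i<U$ lie in $\Theta$ and have $b_i=B_0(\theta_i)$. Use them as the unprimed points, with $u_i=1/b_i$, and use the remaining members as the primed points. Fill both lists to length $k$ with copies of an unprimed member. We obtain a point of $\mathcal T'$ with $\epsilon=1/N$, $s=1/U$ and $u_iB_0(\theta_i)=1$ for all $i$. This contradicts the choice of $B_0$.

Thus $B$ covers all traps. Proposition 1(b) gives a policy with worst-case regret at most $N^\zeta$ and Bayesian regret at most $\Lambda_N\int B_0\,d\rho=\tilde O(N^{\alpha^{\rm safe}(\zeta)})$. Computability follows as in Appendix C.4. ∎

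### D.2 Proof of Proposition 2

Let $\delta\ge N^{-1/2}$ be a negative power of $N$, up to logarithmic factors. Write $F_i=F(\theta_i)$.

**Upper bound.** Define
$$B=\begin{cases}2N\delta&\text{if }0<F\le\delta,\\ 1+2/(|F|+\delta)&\text{if }F<0,\\ 1&\text{otherwise.}\end{cases}$$
Testing (1) at $a=0$ gives a member with $F_i>0$ and $b_i\le NF_i$. Testing it at $a=1$ gives a member with $F_j<0$ and
$$b_j\le\frac{|F_j|}{1/N+(|F_j|+F_i)^2}.$$
If $F_i\le\delta$, then $B(\theta_i)>b_i$. Otherwise $B(\theta_j)>b_j$. So $B$ covers every trap, and summing over dyadic ranges of $|F|$ gives
$$\int B\,d\rho=\tilde O\big(1+N\delta^{1+\lambda_+}+\delta^{\lambda_--1}\big).\tag{12}$$
When $\delta=N^{-1/2}$, the inequality $B(\theta_j)>b_j$ always holds. In that case we may set $B=1$ on $\{F>0\}$ and drop the middle term of (12).

**Lower bound.** Let $\ell$ be a large enough power of $\log N$. The sets $G_\pm=\{\delta/\ell<\pm F\le\delta\}$ then have mass $\tilde\Theta(\delta^{\lambda_\pm})$. Every pair in $G_+\times G_-$ is a trap with $b_+=N\delta/\ell$ and $b_-=1/(5\ell\delta)$.

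By Proposition 1(a), any policy has regret $\gtrsim b_+$ throughout $G_+$, or regret $\gtrsim b_-$ throughout $G_-$. Up to logarithms, its Bayesian regret is therefore at least
$$\min\{N\delta^{1+\lambda_+},\ \delta^{\lambda_--1}\}.\tag{13}$$

**The exponent.** Put $x_0=1/(2+[\lambda_+-\lambda_-]^+)$ and $\delta=N^{-x_0}$. If $\lambda_+\ge\lambda_-$, the two terms in (13) are equal. Otherwise $\delta=N^{-1/2}$ and the second term is the smaller. In both cases (12) and (13) give $\alpha_0=x_0[1-\lambda_-]^+$.

**The safety constraint.** If $1-\zeta<x_0$, the budget above satisfies $\Lambda_N\sup B\le N^\zeta$ for large $N$, so the exponent remains $\alpha_0$.

Suppose $1-\zeta\ge x_0$. Take $\delta=N^{\zeta-1}/(4\Lambda_N)$ in the upper bound. The constraint holds, and the last term of (12) dominates the middle one. For the lower bound take $\delta=N^{\zeta-1}\ell\log N$. The constraint then excludes regret $\gtrsim b_+$, so the regret must be $\gtrsim b_-$ throughout $G_-$. Both bounds give the exponent $(1-\zeta)[1-\lambda_-]^+$. ∎
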